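# The best decay rate of a singular pulse under spatially varying feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a pulse in a two-component, singularly perturbed reaction-diffusion system can be made to relax by noninvasive proportional feedback on its small scale component, when the gain may be any bounded function of space. In the singular limit, we bound the optimal growth rate from above in terms of the moment of inertia of a Stieltjes string. For reciprocal coupling, which includes skew-gradient systems, this bound is the exact value. For the toy model of Veerman and Schneider with inhibitory coupling, it is asymptotically exact as the self-activation becomes strong.

> *Feedback on the narrow component of a pulse reaches the wide component only through the reaction terms. A very strong gain freezes the narrow component, and with it the inhibition that it provides. This limits what a gain can achieve. For reciprocally coupled components we compute the limit, and approach it by letting different parts of the spike relax at different rates.*

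## I. Introduction

Singular pulses consist of a narrow spike in one component and a wide profile in another. Their existence and spectra were analysed by Doelman, Gardner and Kaper [1] and, for a general class of systems, by Doelman and Veerman [2]. Many of these pulses are unstable.

Veerman and Schneider [3] applied feedback that is noninvasive in the sense of Pyragas [4]. Their control acts on the narrow component with a constant gain, and they asked when it stabilises the pulse. We let the gain vary across the spike and ask for *the best growth rate that any gain profile can produce*.

The analogous question for damped strings is well studied: constant damping is not optimal [5], and unbounded profiles give arbitrarily fast decay [6]. In finite dimensions, optimal stability typically involves multiple eigenvalues [7], and the optimum is known for polynomials of fixed degree under one affine constraint [8]. Our problem has no fixed degree, and its constraint is the positivity of a spectral measure. For reciprocal coupling it nevertheless has an explicit, finite value.

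Section II describes the setting. Section III defines the function that governs the answer. Section IV states the results and outlines their proof, and Section V lists open points. Complete proofs are in the Appendix.

## II. Model, patterns and control

### A. Model

As in [2,3], consider, for $x\in\mathbb R$, $\mu>0$ and $0<\varepsilon\ll1$,

$$
\begin{aligned}
u_t&=u_{xx}-\mu u+F_1(u)+\varepsilon^{-1}F_2(u,v),\\
v_t&=\varepsilon^2v_{xx}-v+G(u,v).
\end{aligned}\tag{1}
$$

We assume that the nonlinearities are smooth, that $F_1(0)=F_1'(0)=0$, and that $F_2,G,\partial_vF_2,\partial_vG$ vanish at $v=0$. The *toy model* of [3] is

$$
\mu=1,\qquad F_1=0,\qquad F_2=\tfrac13f(u)^2T_o(u)v^2,\qquad G=f(u)v^2. \tag{2}
$$

### B. Patterns

Put $\xi=x/\varepsilon$. A *singular pulse* is a family of stationary solutions $(u_p,v_p)$, vanishing at infinity, such that

$$u_p(x)\to u_0(x),\qquad v_p(\varepsilon\xi)\to v_0(\xi)$$

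uniformly on $\mathbb R$ as $\varepsilon\to0$, with $u_0$ even. Such families are constructed in [2]. The comparison principle gives $|v_p(\varepsilon\xi)|\le Ce^{-|\xi|/2}$, uniformly for small $\varepsilon$.

With $u_*=u_0(0)$, evaluate

$$a=-\partial_uG,\qquad b=\partial_vF_2,\qquad c=\partial_uF_2$$

at $(u_*,v_0(\xi))$, and set

$$
r=\frac12\int c\,d\xi,\qquad g=\frac12\int (ab)_+\,d\xi .
$$

Thus $r$ measures the self-activation of $u$, and $g$ the inhibitory loop through $v$.

The coupling is *reciprocal* if $a$ is a non-negative constant multiple of $b$. This holds for skew-gradient systems in the sense of Yanagida [9], where $F_2=\partial_uP$ and $G$ is a negative multiple of $\partial_vP$.

In the toy model, $u_*=T_o(u_*)>0$ and $v_0=w/f(u_*)$, where $w=\frac32\operatorname{sech}^2(\xi/2)$. We call it *inhibitory* if $f'(u_*)/f(u_*)\le0$. Then

$$
r=u_*\Big(2\frac{f'(u_*)}{f(u_*)}+\frac{T_o'(u_*)}{T_o(u_*)}\Big),\qquad g=-\frac{12}5\,u_*\frac{f'(u_*)}{f(u_*)} .
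$$

In the notation of [3], $r=u_*\rho$. For $g>0$ this coupling is not reciprocal, since $a\propto w^2$ and $b\propto w$. It becomes reciprocal if $F_2$ is replaced by $\frac5{18}f^3T_ov^3$.

### C. Control

We add to the $v$-equation the term

$$\ell(x/\varepsilon)\,(v-v_p(x)).$$

The *gain* $\ell$ is any real function in $L^\infty(\mathbb R)$. It may change sign, and it may depend on $\varepsilon$ in any way. Constant $\ell$ gives the linearisation studied in [3].

## III. Pulse stability and the Weyl function

On $L^2(dx)\oplus L^2(d\xi)$, the controlled linearisation is

$$
\mathcal L=\begin{pmatrix}A_\varepsilon&\mathsf b^*\\-\mathsf a&H\end{pmatrix},\qquad
A_\varepsilon=\partial_x^2+V_\varepsilon+\varepsilon^{-1}c_\varepsilon(x/\varepsilon),\qquad H=\partial_\xi^2+q. \tag{3}
$$

Here $V_\varepsilon=-\mu+F_1'(u_p)$ and $q=-1+\partial_vG(u_p,v_p)+\ell$, while

$$(\mathsf au)(\xi)=a_\varepsilon(\xi)u(\varepsilon\xi),\qquad (\mathsf bu)(\xi)=b_\varepsilon(\xi)u(\varepsilon\xi).$$

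The coefficients $a_\varepsilon,b_\varepsilon,c_\varepsilon$ are evaluated along the pulse. They converge to $a,b,c$ in $L^1\cap L^2$. Our object is the *optimal growth rate*

$$
s_\varepsilon=\inf_\ell\ \sup\operatorname{Re}\operatorname{spec}\mathcal L .
$$

Let $V=-\mu+F_1'(u_0)$. Let $s_D\ge-\mu$ be the top of the spectrum of $\partial_x^2+V$ on $(0,\infty)$ with a Dirichlet condition. For $\lambda\notin(-\infty,s_D]$, let $\psi$ be the decaying solution of $\psi''+V\psi=\lambda\psi$, and define the Weyl function

$$W(\lambda)=-\psi'(0)/\psi(0)-r .$$

We use the following standard facts [10]. They hold for any even, continuous $V$ with a finite limit at infinity.

- $W$ is a Herglotz function: it preserves the upper half-plane and commutes with conjugation.
- $W(\lambda)\sim\sqrt\lambda$ at infinity in every right half-plane.
- $1/(2W)$ is the Green's function at the origin of $A=\partial_x^2+V+2r\delta_0$.

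In particular,

$$
-\frac1{W(\lambda)}=\int\frac{d\tau(t)}{t-\lambda},\qquad \tau\ge0,\quad\int\frac{d\tau}{1+|t|}<\infty. \tag{4}
$$

For a fixed gain, the limiting eigenvalue equation is

$$
W(\lambda)+R(\lambda)=0,\qquad R(\lambda)=\tfrac12\langle(\lambda-H)^{-1}a,b\rangle . \tag{5}
$$

Fix $s>s_D$ and put $W_1(\lambda)=W(s+\lambda)$. Define recursively

$$
x_j=-W_j(0),\qquad m_j=\frac1{W_j'(0)},\qquad
\frac1{W_j+x_j}=\frac{m_j}\lambda+\frac1{W_{j+1}+x_j}. \tag{6}
$$

This is the Stieltjes continued fraction, in the variable $1/\lambda$, of a string with masses $m_j>0$ at positions $x_1>x_2>\cdots$; see [11]. We shall show that the number $N$ of positive $x_j$ is finite. The moment of inertia of these masses about the origin is

$$
\Gamma(s)=\sum_{j\ge1}m_j\,(x_j)_+^2 .
$$

Finally, put

$$
S(g)=\inf\{s>s_D:\ \Gamma(s)\le g\}.
$$

## IV. Optimal decay through spatially varying feedback

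**Theorem 1.** *Consider a singular pulse of (1).*

1. *For any coupling,*
$$s_D\le\liminf_{\varepsilon\to0}s_\varepsilon\le\limsup_{\varepsilon\to0}s_\varepsilon\le S(g).$$
2. *If the coupling is reciprocal, then*
$$\lim_{\varepsilon\to0}s_\varepsilon=S(g).$$
3. *For every $\eta>0$ there is $r_0$ such that, in every inhibitory toy model with $r\ge r_0$:*

   *(a) $\liminf_{\varepsilon\to0}s_\varepsilon\ge S(g)-\eta r^2$;*

   *(b) if $g<(\frac12-\eta)r^3$ and $\varepsilon$ is sufficiently small, every constant gain leaves spectrum in $\operatorname{Re}\lambda>0$.*

When $F_1=0$, the string is uniform and the answer is elementary.

**Corollary 2.** *Let $F_1=0$. Then $s_D=-\mu$ and, with $\sigma=\sqrt{\mu+s}$,*

$$
\Gamma(s)=2\sigma\sum_{j\ge1}\big(r-(2j-1)\sigma\big)_+^2 . \tag{7}
$$

*If $g\ge r^3/3$, then $s_\varepsilon\to-\mu$ for any coupling. If $g<r^3/3$, then $S(g)=\sigma^2-\mu$, where $\sigma\in(0,r]$ is the unique value at which (7) equals $g$.*

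For example, take $F_1=0$, $\mu=1$, $r>1$ and reciprocal coupling. For small $\varepsilon$, some gain stabilises the pulse if

$$
g>2(r-1)_+^2+2(r-3)_+^2+2(r-5)_+^2+\cdots,
$$

and none does under the opposite strict inequality. The threshold changes its form at each odd integer.

Profiles can be much better than constants. In the inhibitory toy model with large $r$ and $r^3/3\le g<(\frac12-\eta)r^3$, no constant gain stabilises the pulse for small $\varepsilon$. A profile makes it relax almost as fast as the background state.

**Remark.** Theorem 1(2) of [3] states that a constant gain suffices whenever $f'(u_*)<0<f(u_*)$. Part 3(b) shows that this needs a further hypothesis. The case $\alpha>0$ of Lemma 4(6) there misses the root near $\lambda=r^2-1$ that is present at strong gain.

Theorem 1 rests on an extremal problem. For a finite positive measure $\nu$ on $\mathbb R$, write $R_\nu(\lambda)=\int d\nu(t)/(\lambda-t)$.

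**Theorem 3.** *Let $s>s_D$. Among all $\nu$ for which $W+R_\nu$ is meromorphic and has no zeros in $\operatorname{Re}\lambda>s$, the least total mass is $\Gamma(s)$. It is attained by a measure with $N$ atoms, all in $(-\infty,s)$, for which $W+R_\nu$ vanishes to order at least $2N$ at $s$.*

So the optimal response of the spike is a Padé-type approximant of $-W$, and at least $2N$ roots of (5) coalesce. For $W=\sqrt{1+\lambda}-5$ and $s=0$, it is $(40\lambda+64)/(\lambda^2+12\lambda+16)$.

To prove Theorem 3, we push a pair of roots onto the line $\operatorname{Re}\lambda=s$, remove it by a step of the Schur algorithm, and repeat. The mass used is the reciprocal of a Christoffel function, and it decreases when the removed roots slide to the real axis.

For the upper bound in Theorem 1, we realise the optimal measure by a staircase gain with one level per atom. A fine comb is added to suppress diffusion between the levels. For the lower bounds, a perturbation determinant handles all gains at once.

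## V. Conclusion and outlook

For reciprocal coupling, the optimal growth rate in the singular limit depends only on the Weyl function $W$ and the number $g$. Since $\ell=0$ is allowed, Theorem 1(2) also bounds the growth rate of uncontrolled pulses from below.

Two questions remain. We have not determined the exact value for general nonreciprocal coupling, including the toy model at finite $r$ with $0<g<r^3/3$. Also, our near-optimal gains are large and rapidly varying, although bounded uniformly in $\varepsilon$. The optimum under a prescribed bound on $\|\ell\|_\infty$ is open.

## Appendix: Proofs

In subsections 1–3 we translate $\lambda$ so that $s=0$. Then $W=W_1$ is holomorphic off $(-\infty,-\Delta]$ for some $\Delta>0$. Recall that a Herglotz function has the form

$$
\Phi(\lambda)=\text{const}+\beta\lambda+\int\Big(\frac1{t-\lambda}-\frac t{1+t^2}\Big)d\tau_\Phi(t),\qquad\beta\ge0,\ \tau_\Phi\ge0 .
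$$

We call $\beta$ its *slope*.

### 1. The string and the extremal measure

Suppose that $W_j$ is a non-rational Herglotz function, holomorphic off $(-\infty,-\Delta]$, with $W_j(+\infty)=+\infty$. Then $m_j>0$. Removing the pole at $0$ from $-1/(W_j+x_j)$ leaves the Herglotz function

$$-\frac1{W_j+x_j}+\frac{m_j}\lambda .$$

On $(-\Delta,\infty)$ it increases strictly to $0$, so it is negative there. Hence $W_{j+1}$ has the same properties as $W_j$, and $W_{j+1}+x_j>0$ on $(-\Delta,\infty)$.

Thus (6) is well defined and $x_{j+1}<x_j$. Moreover, $W_j$ has a zero in $\operatorname{Re}\lambda>0$ exactly when $x_j>0$.

Assume $N<\infty$, which is proved in Lemma 6. Put $R_{N+1}=0$ and define $R_N,\dots,R_1$ by

$$
\frac1{x_j-R_j}=\frac{m_j}\lambda+\frac1{x_j-R_{j+1}} . \tag{8}
$$

By descending induction, $x_j-R_j$ is a rational Herglotz function of degree $N-j+1$. It vanishes at $0$ and is finite and positive on $(0,\infty)$. The induction uses $x_N>0$ at the first step and $x_j>x_{j+1}$ afterwards. Expansion at infinity gives

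$$R_j\sim\lambda^{-1}\sum_{i=j}^Nm_ix_i^2 .$$

So $R_1=R_\nu$ for a measure $\nu$ of mass $\Gamma$ with $N$ atoms, all negative. Subtracting (6) from (8) gives

$$
W_j+R_j=\frac{(W_j+x_j)(x_j-R_j)}{(W_{j+1}+x_j)(x_j-R_{j+1})}\,(W_{j+1}+R_{j+1}).
$$

The fraction has a double zero at $0$ and no zeros or poles in $\operatorname{Re}\lambda>0$. Since $W_{N+1}$ has no zeros there, $\nu$ has the properties stated in Theorem 3.

It remains to prove minimality, for which we may assume $x_1>0$.

### 2. A Schur algorithm

The tools of this subsection are the Schur–Nevanlinna algorithm [12] and the orthogonality relations of multipoint Padé approximation [13]. We derive the form that we need.

Let $\Phi$ be a non-constant Herglotz function and let $\omega\ge0$. If $\omega=0$, assume that $\Phi$ is holomorphic at $0$. The integral representation gives

$$
\Phi=\alpha+\kappa\lambda+(\lambda^2+\omega^2)\hat\Phi,\qquad
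\hat\Phi(\lambda)=\int\frac{d\tau_\Phi(t)}{(t^2+\omega^2)(t-\lambda)},
$$

with $\alpha$ real and $\kappa=\beta+\int d\tau_\Phi/(t^2+\omega^2)$. Here $\alpha+\kappa\lambda$ interpolates $\Phi$ at the zeros of $\lambda^2+\omega^2$. Define

$$T_\omega\Phi=-\kappa^2/\hat\Phi-\kappa\lambda,$$

with $T_\omega\Phi\equiv\infty$ if $\tau_\Phi=0$. Otherwise $T_\omega\Phi$ is Herglotz, with slope

$$\tilde\beta=\frac{\kappa^2}{\kappa-\beta}-\kappa.$$

Thus $\tilde\beta=0$ if $\beta=0$, and

$$1/\tilde\beta=1/\beta-1/\kappa\quad\text{if }\beta>0. \tag{9}$$

We assign slope $\infty$ to the function $\infty$, so that (9) remains valid. If $\Phi$ is rational, $T_\omega\Phi$ is $\infty$ or has one finite pole fewer.

The function $\Phi$ is recovered from $T_\omega\Phi$ by the Möbius map with matrix

$$
B=\begin{pmatrix}\alpha+\kappa\lambda&\kappa\alpha\lambda-\kappa^2\omega^2\\1&\kappa\lambda\end{pmatrix},\qquad\det B=\kappa^2(\lambda^2+\omega^2). \tag{10}
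$$

Let $\mathcal M$ be the class of non-rational Herglotz functions of slope zero that are meromorphic in $\operatorname{Re}\lambda>-\Delta$ with at most one pole there. Call such a function *unstable* if it has a positive pole.

If $\Phi\in\mathcal M$ is unstable, then $\hat\Phi$ has positive derivative between $-\Delta$ and the pole, and is negative beyond the pole. Hence $\hat\Phi$ has at most one zero in $\operatorname{Re}\lambda>-\Delta$. That zero is simple and lies to the left of the pole. So $T_\omega\Phi\in\mathcal M$.

Now let $M=-1/W$. It belongs to $\mathcal M$, has a pole $s_*>0$, and has the measure $\tau$ of (4). For a tuple $\boldsymbol\omega\in[0,\infty)^k$, set

$$\Pi(t)=\prod_{j=1}^k(t^2+\omega_j^2).$$

Let $p_{\boldsymbol\omega}$ be the monic orthogonal polynomial of degree $k-1$ for $\tau/\Pi$, and define

$$
h(\boldsymbol\omega)=\int\frac{p_{\boldsymbol\omega}^2}{\Pi}\,d\tau,\qquad
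e_{\boldsymbol\omega}(\lambda)=\int\frac{p_{\boldsymbol\omega}(t)\,d\tau(t)}{\Pi(t)(t-\lambda)} .
$$

Thus $h(\boldsymbol\omega)$ is the minimum of $\int p^2\,d\tau/\Pi$ over monic $p$ of degree $k-1$. Call $\boldsymbol\omega$ *admissible* if $e_{\boldsymbol\omega}$ has no zero in $(0,s_*)$.

**Lemma 4.** *Let $M_0=M$ and $M_j=T_{\omega_j}M_{j-1}$, with constants $\kappa_j$. Suppose that $M_0,\dots,M_{k-1}$ are unstable. Then*

$$1/h(\boldsymbol\omega)=\sum_{j=1}^k1/\kappa_j,$$

*and $\boldsymbol\omega$ is admissible exactly when $M_k$ is not unstable.*

*Proof.* Let $(Q,P)^T=B_1\cdots B_k(1,0)^T$. By induction, $Q$ has degree $k$ and leading coefficient $K=\prod\kappa_j$, while $P$ has degree $k-1$ and leading coefficient $K\sum1/\kappa_j$. Also

$$B_j(M_j,1)^T=-\frac{\kappa_j^2}{\hat M_{j-1}}(M_{j-1},1)^T .$$

Taking determinants gives

$$\frac{Q-MP}{\Pi}=\prod_{j=1}^k(-\hat M_{j-1}).$$

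Put $e(\lambda)=\int P\,d\tau/(\Pi\cdot(t-\lambda))$. By (4), $MP-\Pi e$ is a polynomial. Therefore $(Q-MP)/\Pi+e$ is a polynomial divided by $\Pi$. It is holomorphic at the zeros of $\Pi$ and tends to $0$ at $+\infty$, so it vanishes. Thus

$$
-e=\prod_{j=1}^k(-\hat M_{j-1})\sim K\lambda^{-k}\qquad(\lambda\to+\infty).
$$

It follows that $\int Pt^i\,d\tau/\Pi$ equals $0$ for $0\le i<k-1$ and $K$ for $i=k-1$. So $P$ is a multiple of $p_{\boldsymbol\omega}$, and the formula for $h$ follows.

In the product, the zero of each factor cancels the pole of the next. The only possible zero of $e$ in $\operatorname{Re}\lambda>-\Delta$ is therefore the pole of $M_k$, which lies to the left of $s_*$. ∎

If $x_j>0$, substitution of (6) gives

$$
T_0(-1/W_j)=-1/W_{j+1}-1/x_j,\qquad 1/\kappa=m_jx_j^2 .
$$

Additive constants do not affect $T_0$. Writing $\mathbf 0_k$ for the zero tuple of length $k$, Lemma 4 yields

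$$
\mathbf 0_k\text{ is inadmissible for }k<N,\qquad\Gamma=1/h(\mathbf 0_N)\ \text{ if }N<\infty. \tag{11}
$$

### 3. Minimality

**Lemma 5.** *Let $\nu$ have finite support and mass $|\nu|$. If $W+R_\nu$ has no zeros in $\operatorname{Re}\lambda>0$, then $|\nu|\ge1/h(\boldsymbol\omega)$ for some admissible $\boldsymbol\omega$.*

*Proof.* Say that $\varphi$ *avoids* $M$ if their values on the Riemann sphere differ at every point of $\operatorname{Re}\lambda>0$. The hypothesis says that $\varphi=1/R_\nu$ avoids $M$. In particular $\varphi\not\equiv\infty$, so $\varphi$ is a rational Herglotz function of slope $1/|\nu|$.

*Claim.* There are $\zeta\in\mathbb R$ and $\omega\ge0$ such that $\varphi+\zeta$ avoids $M$ and $\varphi+\zeta-M$ vanishes at the zeros of $\lambda^2+\omega^2$, counted with multiplicity.

Write $\varphi=Q/P$ in lowest terms and put

$$\chi_\zeta=(\lambda-s_*)(Q+\zeta P-MP).$$

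This function is holomorphic in $\operatorname{Re}\lambda>-\Delta$, and its zeros are the points where $\varphi+\zeta$ and $M$ agree. As $M=o(\lambda)$, its zeros in $\operatorname{Re}\lambda\ge0$ stay bounded for bounded $\zeta$. Hence

$$I=\{\zeta:\chi_\zeta\ne0\text{ on }\operatorname{Re}\lambda\ge0\}$$

is open. It is bounded, because for large $|\zeta|$ there is a zero near $s_*$.

If $\zeta=0$ does not satisfy the claim, then $\chi_0$ has no zero in $\operatorname{Re}\lambda\ge0$ except possibly a simple one at $0$. Such a zero has $P(0)\ne0$, so a small change of $\zeta$ moves it to the left. Thus $I$ is nonempty.

At each of the distinct values $\inf I$ and $\sup I$, the function $\chi_\zeta$ has a zero on the imaginary axis. By Hurwitz's theorem it has none to the right of the axis. Since $\chi_\zeta(0)=0$ for at most one $\zeta$, one of these two values gives zeros $\pm i\omega\ne0$. This proves the claim.

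The functions $\varphi+\zeta$ and $M$ now have the same matrix (10), which is invertible for $\operatorname{Re}\lambda>0$. So $T_\omega(\varphi+\zeta)$ avoids $T_\omega M$. By (9), its reciprocal slope is $|\nu|-1/\kappa\ge0$.

Repeat the argument as long as the transform of $M$ is unstable. The process stops: each step lowers the degree of $\varphi$, and $\infty$ avoids no unstable function. At the end $|\nu|\ge\sum1/\kappa_j$, and Lemma 4 applies. ∎

**Lemma 6.** *$N$ is finite, and $h(\boldsymbol\omega)\le h(\mathbf 0_N)$ for every admissible $\boldsymbol\omega$.*

*Proof.* The minimum property gives $h(\boldsymbol\omega)\le h(\theta\boldsymbol\omega)$ for $0\le\theta\le1$. It also gives

$$
h(\mathbf 0_k)=\min\Big\{\int P(1/t)^2\,t^{-2}d\tau:\ \deg P<k,\ P(0)=1\Big\}.
$$

This sequence is non-increasing. It tends to $0$, as one sees by taking $P(y)=(1-\eta y^2)^n$ with $\eta>0$ small.

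Let $\boldsymbol\omega$ be admissible of length $k<N$. We construct an admissible tuple of length $k+1$ with no smaller $h$.

For any tuple, orthogonality gives

$$p(\lambda)e(\lambda)=\int\frac{p(t)^2\,d\tau(t)}{\Pi(t)(t-\lambda)} .$$

The right side has positive derivative on $(-\Delta,s_*)$, so zeros of $e$ in that interval are simple. Moreover $p(s_*)\ne0$, since zeros of orthogonal polynomials lie in the interior of the convex hull of the support. So $(\lambda-s_*)e(\lambda)$ is nonzero at $s_*$.

It follows that the set of $\theta\in[0,1]$ for which $\theta\boldsymbol\omega$ is inadmissible is relatively open. It contains $0$ by (11), and it does not contain $1$. At its supremum $\theta$, the tuple is admissible. The zero in $(0,s_*)$ cannot have left through $s_*$, so $e_{\theta\boldsymbol\omega}(0)=0$.

This identity and the orthogonality of $p_{\theta\boldsymbol\omega}$ show that $t\,p_{\theta\boldsymbol\omega}(t)$ is the orthogonal polynomial for $\boldsymbol\omega'=(\theta\boldsymbol\omega,0)$. Therefore

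$$
h(\boldsymbol\omega')=h(\theta\boldsymbol\omega)\ge h(\boldsymbol\omega),\qquad e_{\boldsymbol\omega'}(\lambda)=e_{\theta\boldsymbol\omega}(\lambda)/\lambda .
$$

So $\boldsymbol\omega'$ is the required tuple.

Admissible tuples exist. Indeed, for $k=1$ the function $e_\omega$ increases on $(-\Delta,s_*)$, and $\omega^2e_\omega(0)\to M(0)=1/x_1>0$ as $\omega\to\infty$.

If $N$ were infinite, iteration would give $0<h(\boldsymbol\omega)\le h(\mathbf 0_k)$ for all large $k$, which is impossible. For finite $N$, it gives $h(\boldsymbol\omega)\le h(\mathbf 0_k)\le h(\mathbf 0_N)$ for some $k\ge N$. ∎

*Proof of Theorem 3.* For finitely supported $\nu$, Lemmas 5 and 6 and (11) give $|\nu|\ge\Gamma(s)$.

For general $\nu$, meromorphy makes the support in $(s,\infty)$ discrete. Between consecutive atoms there, $W+R_\nu$ would pass from $+\infty$ to $-\infty$. So there is at most one such atom.

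Fix $s'>s$. Approximate $\nu|_{(-\infty,s]}$ weakly by finitely supported measures of the same mass on $(-\infty,s]$. Their transforms converge uniformly on $\operatorname{Re}\lambda\ge s'$, where $|W+R_\nu|$ has a positive lower bound. The finite case therefore gives $|\nu|\ge\Gamma(s')$.

Each partial sum of $\Gamma$ is continuous in $s$. Letting $s'\downarrow s$ finishes the proof. ∎

### 4. Construction of the gains

**Lemma 7.** *If $s_D<s<s'$ and $\Gamma(s)\le g$, there is a bounded potential $q$, independent of $\varepsilon$, for which $\operatorname{spec}\mathcal L\subset\{\operatorname{Re}\lambda<s'\}$ for all small $\varepsilon$.*

*Proof.* **The staircase.** Let $\sum g_j\delta_{t_j}$ be the extremal measure of Theorem 3. Choose disjoint sets $J_j\subset\{ab>0\}$ with $\frac12\int_{J_j}ab=g_j$. Put $\bar q=t_j$ on $J_j$ and $\bar q=-K$ elsewhere. For large $K$ we have $\bar q<s$, and

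$$
W(\lambda)+\frac12\int\frac{ab}{\lambda-\bar q}\,d\xi \tag{12}
$$

is bounded away from zero on $\operatorname{Re}\lambda\ge s'$.

**The comb.** We use thin decoupling barriers, akin to the approximations of $\delta'$ interactions in [14]. For large $n$, take a smooth $1/n$-periodic function $\psi_n$ with $e^{-n}\le\psi_n\le1$. Let it equal $e^{-n}$ within distance $n^{-2}$ of $\mathbb Z/n$, and $1$ beyond distance $2n^{-2}$. The operator $Z_n=\partial_\xi^2-\psi_n''/\psi_n$ has quadratic form

$$
-\langle Z_n(\psi_n\theta),\psi_n\theta\rangle=\int\psi_n^2|\theta'|^2\ge0 .
$$

Given $\phi\in C_c^\infty$, define a continuous $\theta_n$ as follows. It is affine on each interval $|\xi-j/n|\le n^{-2}$, and equals $\phi(j/n)$ between that interval and the next. Then $\psi_n\theta_n\to\phi$ in $L^2$, while the form is $O(n^2e^{-2n})$.

By the spectral theorem, $Z_n\to0$ in the strong resolvent sense. Hence $Z_n+\bar q\to\bar q$ in the same sense.

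Since $Z_n+\bar q\le s$, the functions $R$ in (5) for $H=Z_n+\bar q$ are bounded by $C/|\lambda-s|$ in $\operatorname{Re}\lambda>s$. By Vitali's theorem they converge to the integral term of (12), uniformly on $\operatorname{Re}\lambda\ge s'$. Fix $n$ so large that $W+R$ has no zeros there.

**Small $\varepsilon$.** The map $y\mapsto\delta_y$ is bounded and continuous into $H^{-1}$. By dominated convergence,

$$
\begin{gathered}
A_\varepsilon\to A\quad\text{in }\mathcal B(H^1,H^{-1}),\\
\mathsf a\to a\otimes\delta_0,\quad\mathsf b\to b\otimes\delta_0\quad\text{in Hilbert–Schmidt norm }H^1\to L^2 .
\end{gathered}\tag{13}
$$

For $\operatorname{Re}\lambda\ge s'$, it suffices to invert the Schur complement

$$\lambda-A_\varepsilon+\mathsf b^*(\lambda-H)^{-1}\mathsf a:\ H^1\to H^{-1}.$$

By (13), it converges uniformly in $\lambda$ to $\lambda-A+2R(\lambda)\,\delta_0\otimes\delta_0$. This limit is Fredholm of index zero. A kernel element would be a multiple of $\psi(|x|)$, and the jump condition would force $W+R=0$. So the limit is invertible.

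Its inverse is uniformly bounded. On compact sets this follows from continuity. For large $|\lambda|$ it follows from the rank-one resolvent formula, because $(\lambda-\partial_x^2-V)^{-1}:H^{-1}\to H^1$ stays bounded and its kernel at the origin tends to zero. A Neumann series completes the proof. ∎

### 5. Limits of arbitrary gains

We allow some extra generality for later rescalings. Let $\mathcal L_n$ have the form (3), with $H_n=d_n\partial_\xi^2+q_n$ and $d_n>0$. Each coefficient is real and bounded, and each $b_n$ decays exponentially. Assume that:

- $V_n\to V$ uniformly, where $V$ is even and continuous with a finite limit at infinity;
- $a_n\to a$ and $b_n\to b$ in $L^2$, and $c_n\to c$ in $L^1$;
- either $\varepsilon_n\to0$ or $a=b=c=0$.

Then (13) still holds. No uniform bound on $q_n$ or $d_n$ is assumed.

**Lemma 8.** *Suppose that $\operatorname{spec}\mathcal L_n\subset\{\operatorname{Re}\lambda\le s\}$ for all $n$. Along a subsequence, $\frac12\langle(\lambda-H_n)^{-1}a,b\rangle$ converges off $\mathbb R$ to a function $R$, and the following hold.*

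1. *$E=W/(W+R)$ extends holomorphically to $\operatorname{Re}\lambda>s$. It vanishes at every limit in $(s,\infty)$ of points of $\operatorname{spec}A_n\cup\operatorname{spec}H_n$.*
2. *$s\ge s_D$, and $W+R$ is meromorphic without zeros in $\operatorname{Re}\lambda>s$.*

*Proof.* The subsequence exists by Montel's theorem, and $|R|\le C/|\operatorname{Im}\lambda|$.

Let $\mathcal B_n$ be the upper right block of $\mathcal L_n$, padded with zeros. The product of $(1-\partial^2)^{-1}$ with a bounded, exponentially decaying function is trace class [15, Theorem 4.5]. Hence

$$E_n(\lambda)=\det\big(I+(\lambda-\mathcal L_n)^{-1}\mathcal B_n\big)$$

is holomorphic in $\operatorname{Re}\lambda>s$. It vanishes exactly on the spectrum of $\mathcal L_n-\mathcal B_n$. This operator is triangular with self-adjoint diagonal, so its spectrum is $\operatorname{spec}A_n\cup\operatorname{spec}H_n$.

Off the real axis, the resolvent identity and (13) give

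$$
\frac1{E_n}=\det\big(I+(\lambda-H_n)^{-1}\mathsf a_n(\lambda-A_n)^{-1}\mathsf b_n^*\big)\longrightarrow1+\frac RW .
$$

The limit tends to $1$ as $|\operatorname{Im}\lambda|\to\infty$. By Hurwitz's theorem it has no non-real zeros in $\operatorname{Re}\lambda>s$. So $E_n\to E$ locally uniformly off the axis.

To cross the axis, use $|\det(I+K)|\le e^{\|K\|_1}$. On bounded sets this gives

$$\log|E_n|\ge-C|\operatorname{Im}\lambda|^{-2}.$$

Let $x$ be near a point $x_0>s$, let $\eta$ be small and fixed, and let $0<y<\eta$. The function $\log|E_n|+4Cy^{-2}$ is non-negative and harmonic in the disc of radius $\eta$ about $x+i(\eta+y/2)$. At these centres $E_n$ is uniformly bounded. Harnack's inequality therefore gives

$$\log|E_n(x+iy)|\le C'y^{-3},$$

and likewise below the axis.

A special case of Levinson's log log theorem [16,17] states that holomorphic functions in a rectangle that are bounded by $\exp(C'|\operatorname{Im}\lambda|^{-3})$ form a locally bounded family. So $E_n$ converges locally uniformly throughout $\operatorname{Re}\lambda>s$. This proves 1.

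By (13), every point of $\operatorname{spec}A$ is a limit of points of $\operatorname{spec}A_n$. Since $E\not\equiv0$, the essential spectrum $(-\infty,V(\infty)]$ does not meet $(s,\infty)$.

If $s_D>s$, then $s_D$ is therefore an isolated Dirichlet eigenvalue. Odd reflection makes it an eigenvalue of $A$, so $E(s_D)=0$. But $W$ has a pole at $s_D$, so $1/E=1+R/W$ stays bounded as $\lambda\to s_D$ vertically. This contradiction gives $s\ge s_D$.

Finally, any zero of $W$ is simple and is an eigenvalue of $A$. So $1/(W+R)=E/W$ is holomorphic in $\operatorname{Re}\lambda>s$. ∎

### 6. Completing the proofs

**Theorem 1, parts 1 and 2.** Every bounded potential $q$ comes from a gain, so Lemma 7 gives $\limsup s_\varepsilon\le S(g)$.

If $s>\liminf s_\varepsilon$, there are $\varepsilon_n\to0$ and gains to which Lemma 8 applies. Hence $s\ge s_D$.

For reciprocal coupling, the spectral theorem gives $\frac12\langle(\lambda-H_n)^{-1}a,b\rangle=R_{\nu_n}$ with $\nu_n\ge0$ of mass $g$. Passing to a vague limit gives $R=R_\nu$ with $|\nu|\le g$. Theorem 3 then gives $\Gamma(s')\le g$ for every $s'>s$. Thus $S(g)\le s$. ∎

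**Corollary 2.** Put $z=\sqrt{\sigma^2+\lambda}$, so that $W_1=z-r$. The identity

$$\frac1{z-\sigma}=\frac{2\sigma}\lambda+\frac1{z+\sigma}$$

gives $W_{j+1}=W_j+2\sigma$, $m_j=2\sigma$ and $x_j=r-(2j-1)\sigma$. This proves (7).

If $r\le0$, then $\Gamma\equiv0$. For $0<\sigma<r$, we have $|r-2N\sigma|\le\sigma$, and the sum telescopes:

$$
\Gamma=\tfrac13\big(r^3-2N\sigma^3-(r-2N\sigma)^3\big),\qquad
\partial_\sigma\Gamma=-2N\big(\sigma^2-(r-2N\sigma)^2\big).
$$

So $\Gamma$ decreases continuously and strictly from $r^3/3$ to $0$ as $\sigma$ goes from $0$ to $r$. Theorem 1(1) gives the remaining assertion. ∎

**Theorem 1, part 3.** Suppose that (a) or (b) fails along a sequence of models with $r_n\to\infty$. Statement (a) holds whenever $g\ge r^3/3$, so in both cases we may assume $g_n/r_n^3\to\gamma<\infty$.

Replacing $x$ by $Lx$ and $\lambda$ by $\lambda/L^2$ preserves the form of the operator. It replaces

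$$(\varepsilon,\ V,\ c,\ ab,\ H)\quad\text{by}\quad(L\varepsilon,\ V/L^2,\ c/L,\ ab/L^3,\ H/L^2).$$

A constant factor can be moved between $a$ and $b$ by scaling $v$.

Take $L=r_n$. For each model, choose $\varepsilon_n$ small enough, together with a gain that witnesses the failure. We obtain a sequence as in subsection 5, with $d_n=r_n^{-2}$ and limits

$$V=0,\qquad W=\sqrt\lambda-1,\qquad a=\tfrac5{18}\gamma w^2,\qquad b=w .$$

Here $\frac12\int ab=\gamma$, because $\int w^3=36/5$.

*(a)* Let $\sigma(\gamma)$ be the root in Corollary 2 for $r=1$ and $g=\gamma$, extended by $0$ for $\gamma\ge1/3$. It is continuous, and

$$S(g_n)=r_n^2\,\sigma(g_n/r_n^3)^2-1.$$

So the rescaled spectra eventually lie in $\operatorname{Re}\lambda\le s:=\sigma(\gamma)^2-\eta/2$.

We first show that $\Lambda_n=\max\operatorname{spec}H_n$ is bounded above. Otherwise, pass to a subsequence with $\Lambda_n\to\infty$ and rescale again with $L^2=\Lambda_n$. The new limits are $a=b=c=0$, and the spectra eventually lie in $\operatorname{Re}\lambda\le\frac12$. Lemma 8 gives both $E\equiv1$ and $E(1)=0$, which is absurd. So $H_n\le\Lambda$ for some $\Lambda$.

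Put $Y_n=\Lambda-H_n\ge0$ and $\phi=w^{1/2}$. For $v\in H^2$, the expression $\langle Y_ne^{it\phi}v,e^{it\phi}v\rangle$ is a non-negative quadratic in $t\in\mathbb R$. Its leading coefficient is $d_n\|\phi'v\|^2$, and its linear coefficient has modulus $|\langle[H_n,\phi]v,v\rangle|$. Its discriminant therefore gives

$$
|\langle[H_n,\phi]v,v\rangle|\le\sqrt{d_n}\,\|\phi'\|_\infty\langle(Y_n+1)v,v\rangle .
$$

The operator $i[H_n,\phi]$ is symmetric, and $(Y_n+1)^{1/2}(\lambda-H_n)^{-1}$ is bounded uniformly in $n$ for each non-real $\lambda$. Hence $[(\lambda-H_n)^{-1},\phi]\to0$ in norm. Consequently,

$$
\langle(\lambda-H_n)^{-1}w^2,w\rangle=\langle(\lambda-H_n)^{-1}w^{3/2},w^{3/2}\rangle+o(1).
$$

So $R=R_\nu$ with $\nu\ge0$ and $|\nu|\le\gamma$. Lemma 8, Theorem 3 and (7) now give $s\ge\sigma(\gamma)^2$, a contradiction.

*(b)* Here $\gamma\le\frac12-\eta$, and Lemma 8 applies with $s=0$. Along a subsequence the constants $\ell_n/r_n^2$ converge to some $t\in[-\infty,\infty]$. The remaining part of $H_n$ tends to $0$ in the strong resolvent sense. So $R=\gamma/(\lambda-t)$, read as $0$ for infinite $t$.

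Since $W(1)=0$, Lemma 8 excludes $R=0$. Thus $\gamma>0$, $t$ is finite, and the cubic

$$(z-1)(z^2-t)+\gamma$$

has no root in the open sector $|\arg z|<\pi/4$.

Its real roots are non-positive, and its three roots sum to $1$. They are therefore $1-2x$ and $x\pm iy$, with $|y|\ge x\ge\frac12$. Evaluating the cubic at $z=1$ gives

$$\gamma=2x\big((1-x)^2+y^2\big)\ge(1-x)^2+x^2\ge\tfrac12,$$

a contradiction. ∎
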